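# Ideal extended formulations of polylogarithmic size for piecewise linear approximations of univariate analytic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise linear (PWL) approximation of a smooth nonlinear function with tolerance $\delta$ needs on the order of $\delta^{-1/2}$ segments, and the standard ideal mixed-integer formulations spend at least one variable on each. We show that this cost can be reduced exponentially for analytic functions. Fix a non-affine analytic function on a compact interval, a type of pointwise tolerance and $\varepsilon>0$. Let $n^*$ be the minimum number of segments. For all small $\delta$, we construct a possibly discontinuous approximation with at most $(1+\varepsilon)n^*$ segments, together with a formulation that has $O(\log^{15}n^*)$ variables and constraints in total. The formulation is ideal in the following sense: its linear relaxation projects exactly onto the convex hull of the feasible points in the space of the original and binary variables. Any fixed family of analytic functions of one variable can be modeled jointly in polylogarithmic size, with an exponent that depends on the family. Polynomial curves of degree $r\ge2$, interpolated on $2^L$ equal intervals, have ideal formulations of size $(rL)^{O(\log r)}$ plus a term linear in their dimension. The results are asymptotic, and no practical speed-up is claimed.

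**Keywords** Piecewise linear functions · Corridors · Ideal formulations · Extended formulations · Cyclic polytopes · MILP

**Mathematics Subject Classification** 90C11 · 41A15 · 52B12

## 1 Introduction

A common way to solve a mixed-integer nonlinear program is to replace each univariate nonlinear term by a PWL function, which yields a mixed-integer linear program (MILP). The quality of this MILP depends on its size and on the strength of its linear relaxation.

Codsi, Ngueveu and Gendron [5] describe the permitted error by a *corridor* and compute the minimum number $n^*$ of segments that fit it. Their purpose is to keep the MILP small. However, $n^*$ grows like $\delta^{-1/2}$ as the tolerance $\delta$ decreases. In this paper, we study the underlying question of how small a MILP inside the corridor can be if its relaxation must be as strong as possible.

Three features define our problem:

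- We count all variables and constraints, including continuous variables and their bounds.
- We require an *ideal* formulation (Definition 4). It gives the best possible relaxation of the modeled term, also after any of its binary variables have been fixed.
- We may choose the PWL function inside the corridor. Some such freedom is necessary. An ideal formulation projects onto the convex hull of the graph, and a generic $n$-gon is not the projection of any polyhedron with $o(\sqrt n)$ facets [7].

The closest earlier results are the following.

Vielma and Nemhauser [18] and Vielma, Ahmed and Nemhauser [17] gave ideal formulations of $n$-segment functions with $\lceil\log_2n\rceil$ binary variables. This work was developed further in [10, 13, 16]. All these formulations have $\Omega(n)$ continuous variables.

Beach, Hildebrand and Huchette [2] used the sawtooth expansion of Yarotsky [20] to model the interpolant of $x^2$ in total size $O(\log n)$. They proved that their formulation is sharp and remains so when binary variables are fixed. This property is weaker than idealness, and the expansion is specific to the square.

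Ben-Tal and Nemirovski [3] approximated the disk by linear programs of logarithmic size, and Ye and Xie [21] studied lifted approximations of the exponential cone. Bogomolov, Fiorini, Maksimenko and Pashkovich [4] described the cyclic polytope with $n$ equally spaced vertices in dimension $r$ in size $O(\log n)^{\lfloor r/2\rfloor}$. These results concern convex sets and involve no binary variables.

To our knowledge, no ideal formulation of polylogarithmic size was known, even for $x^2$. We contribute (I) such a formulation for every fixed univariate analytic function, with at most one binary variable more than any mixed-binary model of the corridor needs, (II) a joint formulation for several analytic functions of the same variable, (III) an explicit formulation for polynomial curves, which reduces the exponent of [4] from linear to logarithmic in $r$, and (IV) a proof that the statement for polynomials fails in two variables with the same binary encoding.

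The proof turns a narrow search tree into an extended formulation. The tree depends on the inequality to be certified, so we identify its nodes only by their residues modulo a small integer. This hashing device is classical [8], and hash functions were used in extended formulations by Kaibel, Pashkovich and Theis [11]. The new step is to show that the errors caused by false matches are absorbed exactly by the slack in the pruned branches.

## 2 Definitions

The first definition follows [5].

**Definition 1** (*Corridor, fitting*) Let $l<h$ be continuous functions on $\mathbb D=[x_-,x_+]$. Their corridor is the set $\{(x,y):x\in\mathbb D,\ l(x)\le y\le h(x)\}$. A PWL function on $\mathbb D$, continuous or not, *fits* the corridor if its graph lies in it.

**Definition 2** (*Tolerance corridor*) Let $f$ and $a<b$ be continuous on $\mathbb D$. For $\delta>0$, we denote by $\mathcal C_\delta$ the corridor between $f+\delta a$ and $f+\delta b$, and by $n^*(\delta)$ the minimum number of segments of a PWL function that fits it.

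This covers approximation, overestimation and underestimation with an absolute tolerance. It also covers relative tolerances when $f$ has no zero.

**Definition 3** (*Embedding polytope*) Let $Q_0,\dots,Q_{n-1}$ be closed segments in $\mathbb R^d$. Put $L=\lceil\log_2n\rceil$, and let $\operatorname{bin}(m)\in\{0,1\}^L$ be the binary expansion of $m$. As in [16], the embedding polytope is
$$P=\operatorname{conv}\bigcup_{m=0}^{n-1}Q_m\times\{\operatorname{bin}(m)\}.$$

**Definition 4** (*Ideal formulation*) An ideal formulation of these segments is a system of linear equations and inequalities in variables $(x,z,\lambda)$ whose solution set projects onto $P$ in the coordinates $(x,z)$. Its *size* is its total number of variables and constraints.

**Remark 1** Imposing $z\in\{0,1\}^L$ gives a MILP that describes exactly the union of the segments. Every vertex of $P$ has binary $z$. Throughout, idealness refers to this projection: we do not require the vertices of the lifted polyhedron to be integral.

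**Definition 5** (*Regular polynomial*) Let $D\ge0$ be an integer and $K\ge1$. A real polynomial $g$ is *$(D,K)$-regular* if either $g''=0$, or
$$g''(t)=U(t)\prod_i(t-\zeta_i),$$
where there are at most $D$ complex numbers $\zeta_i$ and, for some $\Lambda>0$, the polynomial $U$ satisfies $|U|\le\Lambda$ on the closed complex unit disk and $|U|\ge\Lambda/K$ on $[0,1]$. A polynomial curve is $(D,K)$-regular if every linear combination of its coordinates is.

A function is called analytic on $\mathbb D$ if it is real analytic on a neighborhood of $\mathbb D$.

## 3 Modeling a corridor with a small ideal formulation

**Theorem 1** *Let $f$ be analytic and not affine on $\mathbb D$, let $a<b$ be continuous, and let $0<\varepsilon\le1$. For every sufficiently small $\delta$, some possibly discontinuous PWL function with $n\le(1+\varepsilon)n^*(\delta)$ segments fits $\mathcal C_\delta$, and its closed segments have an ideal formulation of size $O(\log^{15}n^*(\delta))$. The implied constant depends on $f$, $a$, $b$, $\mathbb D$ and $\varepsilon$.*

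*This formulation has at most $\lceil\log_2n^*(\delta)\rceil+1$ binary variables. At least $\lceil\log_2n^*(\delta)\rceil$ are needed by any mixed-binary linear program whose projection lies in $\mathcal C_\delta$ and contains a point over every $x\in\mathbb D$.*

**Theorem 2** *Let $f_1,\dots,f_d$ be analytic on $\mathbb D$. For $0<\delta\le1/2$, there are possibly discontinuous PWL functions $g_i$ with $|g_i-f_i|\le\delta$, on a common partition into $O(\delta^{-1/2})$ intervals, such that the closed segments of the graph of $(g_1,\dots,g_d)$ have an ideal formulation of size $O(\log^C(1/\delta))$. The exponent $C$ and the implied constants depend on the functions and on $\mathbb D$.*

For a curve $\gamma:[0,1]\to\mathbb R^d$, the *chords of order $L$* are the segments from $\gamma(m2^{-L})$ to $\gamma((m+1)2^{-L})$, for $0\le m<2^L$.

**Theorem 3** *Let $r\ge2$ and $L\ge1$. The chords of order $L$ of any polynomial curve of degree at most $r$ in $\mathbb R^d$ have an ideal formulation of size $O(d)+(rL)^{O(\log r)}$, with absolute constants. For rational coefficients, it can be computed in time polynomial in this bound and in the input length.*

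### 3.1 Overview of the formulation

Let $Z=\{0,1\}^{L+1}$. Put $\omega_i=2^{-i}$ for $1\le i\le L$ and $\omega_{L+1}=2^{-L}$. For $z\in Z$ and $0\le j\le L$, define
$$N_j(z)=\sum_{i\le j}2^{j-i}z_i,\qquad s_j(z)=2^j\sum_{i>j}\omega_iz_i\in[0,1],\qquad t(z)=s_0(z).$$
Thus $t=2^{-j}(N_j+s_j)$ for every $j$. The first $L$ bits select a chord and the last bit selects one of its ends. The embedding polytope of the chords is therefore
$$P=\operatorname{conv}\{(\gamma(t(z)),z_1,\dots,z_L):z\in Z\}.$$

Fix $r\ge2$, $D$ and $K$. With a sufficiently large absolute constant $C_0$, set
$$k=\lceil\log_2(D+1)\rceil,\qquad X=\lceil C_0K^2(D+1)^8L^4\rceil .$$
A *$p$-test* is the indicator function of a residue class of some $N_j$ modulo $2p$, where $1\le j\le L$. The *simple factors* are
$$1,\qquad z_i,\ 1-z_i\quad(1\le i\le L+1),\qquad 1\pm s_j^q\quad(0\le j\le L,\ 2\le q\le r).$$
Let $\mathcal A$ consist, for all positive integers $p\le X$, of

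- the products of at most $k+2$ $p$-tests, and
- the products of one simple factor and at most $k+1$ $p$-tests.

These functions are nonnegative on $Z$, and
$$|\mathcal A|=O\big(X(2XL)^{k+1}L(X+r)\big).\tag{1}$$

Section 4 proves the following statement, on which all three theorems rest.

**Proposition 1** *Let $g$ be $(D,K)$-regular and of degree at most $r$. If*
$$F(z)=g(t(z))+c_0+\sum_{i=1}^{L+1}c_iz_i$$
*is nonnegative on $Z$, then $F$ is a nonnegative linear combination of members of $\mathcal A$.*

Choose $S\subseteq Z$ so that the vectors $(A(\sigma))_{A\in\mathcal A}$, $\sigma\in S$, form a basis of the span of all such vectors with $\sigma\in Z$. The formulation is
$$
\begin{aligned}
&x=\sum_{\sigma\in S}\lambda_\sigma\gamma(t(\sigma)),\qquad z_i=\sum_{\sigma\in S}\lambda_\sigma\sigma_i\quad(1\le i\le L),\\
&\sum_{\sigma\in S}\lambda_\sigma=1,\qquad \sum_{\sigma\in S}\lambda_\sigma A(\sigma)\ge0\quad(A\in\mathcal A).
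\end{aligned}\tag{2}
$$
It resembles the usual convex combination model, but it uses at most $|\mathcal A|$ breakpoints and permits negative weights.

### 3.2 Correctness and construction

**Proposition 2** *If $\gamma$ is a $(D,K)$-regular polynomial curve of degree at most $r$, then (2) is an ideal formulation of its chords of order $L$, of size $O(d+|\mathcal A|)$. The set $S$ can be computed in time polynomial in the bound (1).*

*Proof* The first part is the factorization argument of Yannakakis [19]. The span of $\mathcal A$ contains $1$, all bits and $t,t^2,\dots,t^r$. Expanding the vector of a point of $Z$ in the chosen basis therefore gives a solution of (2) over the corresponding point of $P$. So the projection of (2) contains $P$.

Conversely, the slack of an inequality valid for $P$ is a function $F$ as in Proposition 1. At a solution of (2), the slack of this inequality is $\sum_\sigma\lambda_\sigma F(\sigma)$, which is nonnegative by that proposition. So the projection equals $P$.

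To find $S$, we use the standard basis computation for weighted automata [15]. Attach to each prefix $(z_1,\dots,z_j)$, $j\le L+1$, the vector of all products, for $p\le X$, of three factors:

- at most $k+2$ $p$-tests on $N_1,\dots,N_{\min(j,L)}$;
- the indicator of a residue modulo $2p$ of the integer encoded by the prefix;
- a bit of the prefix, or a power of exponent between $0$ and $r$ of a partial sum $\sum_{j'<i\le j}\omega_iz_i$.

Appending a given bit acts linearly on this vector. For $j=L+1$, all members of $\mathcal A$ are linear functions of it. Hence, if some prefixes give a basis at length $j$, their one-bit extensions give a spanning set at length $j+1$. Gaussian elimination reduces this set to a basis, and a last elimination gives $S$. All entries have $O(rL)$ bits. □

## 4 Decomposing the valid inequalities

We now prove Proposition 1. A nonnegative affine function on a cube is a nonnegative combination of $1$, the $z_i$ and the $1-z_i$. We may therefore assume $g''\ne0$, and we fix $\Lambda$ and the $\zeta_i$ from Definition 5.

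Write $H\succeq H'$ if $H-H'$ is a nonnegative combination of members of $\mathcal A$. Call a function *simple* if it is a nonnegative combination of simple factors.

### 4.1 A narrow search tree

A *node* is a binary word $v$ of length, or *depth*, $|v|\le L$. Its children are $v0$ and $v1$. Let $N(v)$ be the integer that $v$ encodes, and put $\ell_v=2^{-|v|}$ and $t_v=N(v)\ell_v$. Let $F_v$ be obtained from $F$ by fixing the first $|v|$ bits to $v$. We regard $F_v$ as a function on all of $Z$ that ignores those bits.

With $B=12D+2$, define
$$\kappa(v)=\Lambda\prod_i\big(|t_v-\zeta_i|+B^2\ell_v\big),\qquad \nu(v)=\ell_v^2\kappa(v).$$
The complex disk $|t-t_v|\le\ell_v$ lies in the unit disk, so $|g''|\le\kappa(v)$ on it. For a child $w$ of $v$, the triangle inequality gives $\kappa(w)\le\kappa(v)$, and hence $\nu(w)\le\nu(v)/4$.

Let $\partial_iH$ be the value of $H$ at $z_i=1$ minus its value at $z_i=0$. For $i>|v|$, every value of $\partial_iF_v$ has the form $c_i+g(\tau+\omega_i)-g(\tau)$ with $[\tau,\tau+\omega_i]\subseteq[t_v,t_v+\ell_v]$. Consequently,
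$$\max\partial_iF_v-\min\partial_iF_v\le\omega_i\ell_v\kappa(v).\tag{3}$$

**Lemma 1** *If $H$ equals $F_v$ or $-F_v$ up to an affine function, and $H\ge2\nu(v)$ on $Z$, then $H$ is simple.*

*Proof* Write $g(t_v+\ell_vs)=\sum_qa_qs^q$. Its second derivative in $s$ is bounded by $\nu(v)$ on the unit disk. Cauchy's estimate gives $|a_q|\le\nu(v)/(q(q-1))$ for $q\ge2$, so $\sum_{q\ge2}|a_q|\le\nu(v)$. Since $s_{|v|}$ is linear in $z$, suitable signs give
$$H=H_0+\sum_{q=2}^r|a_q|\,(1\pm s_{|v|}^q)$$
with $H_0$ affine. The sum is at most $2\nu(v)$, so $H_0\ge0$. □

We declare the root, which is the empty word, *alive*. Let $v$ be alive, with $|v|=j<L$. Its child $v1$ is *dead* if $\min\partial_{j+1}F_v\ge\nu(v)$. Its child $v0$ is dead if $\max\partial_{j+1}F_v\le-\nu(v)$. A child that is not dead is alive. Let $T$ be the tree of all alive and dead nodes. Dead nodes are leaves of $T$.

**Lemma 2** *The tree $T$ has $O(K(D+1)^4L)$ nodes at each depth.*

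*Proof* It suffices to show that, at each depth $j<L$, only $O(K(D+1)^4)$ nodes have two alive children. Let $v$ be such a node, and put $\ell=2^{-j}$. By (3), $|\partial_{j+1}F_v|\le\frac32\nu(v)$. One value of this difference is $c_{j+1}+g(t_v+\ell/2)-g(t_v)$. Taylor's formula therefore yields
$$|g'(t_v)-\theta|\le4\ell\kappa(v),\qquad\text{where }\theta=-2c_{j+1}/\ell .$$

Set aside the nodes for which $t_v$ is within $8K\ell$ of $0$ or $1$, or within $B(8K+B^2)\ell$ of some $\zeta_i$. There are $O(K(D+1)^4)$ of them.

For any other node and any real $t$ with $|t-t_v|\le8K\ell$, we have
$$|t-\zeta_i|\ge(1-1/B)\big(|t_v-\zeta_i|+B^2\ell\big).$$
As $(1-1/B)^D\ge1/2$, it follows that $|g''|\ge\kappa(v)/(2K)$ on this interval. Hence $g'$ takes the value $\theta$ within distance $8K\ell$ of $t_v$. By Rolle's theorem, $g'-\theta$ has at most $D+1$ zeros in $[0,1]$. This accounts for at most $(D+1)(16K+1)$ further nodes. □

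### 4.2 Reduced functions

The affine part of $F_v$ can be much larger than $\nu(v)$. We remove most of it while keeping a margin. For $i>|v|$, put $m_{v,i}=2\omega_i\ell_v\kappa(v)$ and
$$\alpha_{v,i}=\max\{0,\ \min\partial_iF_v-m_{v,i}\},\qquad \beta_{v,i}=\max\{0,\ -\max\partial_iF_v-m_{v,i}\}.$$
At most one of these two numbers is positive. Define
$$G_v=F_v-\min F_v-\sum_{i>|v|}\big(\alpha_{v,i}z_i+\beta_{v,i}(1-z_i)\big).$$
For $|v|<L$, let $G_v^b$ be $G_v$ with bit $|v|+1$ fixed to $b$.

**Lemma 3** *Let $v$ be alive.*

1. *We have $0\le G_v\le3\nu(v)$, and $5\nu(v)-G_v$ is simple.*
2. *If $w=vb$ is a child of $v$, then $G_v^b-G_w$ is simple.*
3. *If $e=vb$ is dead, then $G_v^b-2\nu(e)$ is simple.*

*Proof* 1. The function $G_v$ increases with $z_i$ when $\alpha_{v,i}>0$, and decreases with $z_i$ when $\beta_{v,i}>0$. It thus has a minimizer at which the subtracted sum vanishes, so $G_v\ge0$. Since $G_v\le F_v-\min F_v$, its minimum is $0$. By (3), $|\partial_iG_v|\le3\omega_i\ell_v\kappa(v)$. Summing over $i>|v|$ gives $G_v\le3\nu(v)$. Lemma 1 now applies to $5\nu(v)-G_v$.

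2. Let $j=|w|$. For $i>j$, the values of $\partial_iF_w$ are among those of $\partial_iF_v$, and $m_{w,i}\le m_{v,i}$. So $\alpha_{w,i}\ge\alpha_{v,i}$ and $\beta_{w,i}\ge\beta_{v,i}$. Hence $G_v^b-G_w$ is a nonnegative combination of the $z_i$ and $1-z_i$, plus the constant
$$\min F_w-\min F_v-\alpha_{v,j}b-\beta_{v,j}(1-b).$$
If $b=1$ and $\alpha_{v,j}>0$, this constant is nonnegative because $F_{v1}\ge F_{v0}+\alpha_{v,j}$. The case $b=0$, $\beta_{v,j}>0$ is symmetric. In the other cases, the constant is $\min F_w-\min F_v\ge0$.

3. Here $m_{v,|e|}=\nu(v)$. Since $e$ is dead, $G_v^b\ge G_v^{1-b}+\nu(v)\ge4\nu(e)$. Apply Lemma 1 at the node $e$. □

### 4.3 Replacing prefixes by residues

Let $W$ be the largest number of nodes of $T$ at one depth. Multiply the numbers $|N(v)-N(w)|$ over all pairs of distinct nodes of $T$ of equal depth. The product is at most $2^{L^2W^2}$, which is less than $2^X$ by Lemma 2 and the choice of $C_0$. Since $\operatorname{lcm}(1,\dots,X)\ge2^X$ for $X\ge7$ [14], some $p\le X$ does not divide the product. We fix this $p$ and put
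$$\chi_v=\mathbf 1[N_{|v|}(z)\equiv N(v)\bmod p],\qquad \chi_v^+=\mathbf 1[N_{|v|}(z)\equiv N(v)\bmod 2p].$$
Then
$$\chi_v\chi_w=0\quad\text{for distinct }v,w\in T\text{ of equal depth}.\tag{4}$$
Also, $\chi_{vb}^+=\chi_v\,\mathbf 1[z_{|v|+1}=b]$ and $\chi_v^+\le\chi_v$.

A function *reads* a set of depths if it is determined by the residues $N_j\bmod2p$ for $j$ in that set. The definition of $\mathcal A$ gives two rules:

- **(R1)** A nonnegative function that reads at most $k+2$ depths is $\succeq0$.
- **(R2)** The product of a simple function and a nonnegative function that reads at most $k+1$ depths is $\succeq0$.

The function $\chi_v$ also accepts points that do not start with $v$, possibly in regions where $\kappa$ is much smaller. To control them, we remember a few earlier residues. Let
$$R(v)=\{i:|t_v-\zeta_i|\le B\ell_v\}.$$
This set can only shrink from a node to a child.

We declare the root a *checkpoint*. For any other $w\in T$, let $u(w)$ be the nearest checkpoint among its proper ancestors. An alive node $w$ is a checkpoint if $|R(w)|<|R(u(w))|/2$. Otherwise it is *ordinary*.

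**Lemma 4** *A downward path contains at most $k$ checkpoints other than the root. If $w$ is ordinary and $e$ is a descendant of $u(w)$ with $|e|\le|w|$, then $\kappa(w)\le\frac65\kappa(e)$.*

*Proof* At each new checkpoint, the integer $|R|$ falls below half of its value at the preceding one. If there are $m\ge1$ such checkpoints, then $2^{m-1}\le D$, so $m\le k$.

For the second claim, $\kappa$ does not increase along descendants, so we may assume $|e|=|w|$. Put $u=u(w)$, $\tau=B^2\ell_w$ and $\Delta=|t_w-t_e|\le\ell_u$. Consider the ratios
$$q_i=\frac{|t_w-\zeta_i|+\tau}{|t_e-\zeta_i|+\tau}.$$

- If $i\in R(u)\setminus R(w)$, we use the bound $q_i\le1+\Delta/\tau$.
- If $i\in R(w)$, then $|t_w-\zeta_i|\le\tau/B$, so $q_i\le\frac{B+1}{B-1}(1+\Delta/\tau)^{-1}$.
- If $i\notin R(u)$, then $|t_e-\zeta_i|\ge(B-1)\ell_u$, so $q_i\le\frac{B}{B-1}$.

Since $w$ is ordinary, the second group is at least as large as the first. Therefore
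$$\frac{\kappa(w)}{\kappa(e)}=\prod_iq_i\le\Big(1+\frac2{12D+1}\Big)^D\le\exp(1/6)<\frac65.\qquad\square$$

We next define $0/1$-valued *masks*. The root has mask $\mu=1$. For any other $w\in T$, set
$$\mu_w^+=\mu_{u(w)}\chi_w^+,\qquad
\mu_w=\begin{cases}\mu_{u(w)}\chi_w&\text{if }w\text{ is ordinary},\\ \mu_w^+&\text{otherwise,}\end{cases}\qquad
\rho_w=\mu_w-\mu_w^+ .$$
The function $\rho_w$ is also $0/1$-valued, and it vanishes unless $w$ is ordinary. It marks the false matches newly accepted at $w$.

Every checkpoint $u$ satisfies $\mu_u=\mu_u\chi_u$. Hence, for every alive $v$ with $|v|<L$,
$$\mu_{vb}^+=\mu_v\,\mathbf 1[z_{|v|+1}=b],\qquad \mu_v=\mu_{v0}^++\mu_{v1}^+.\tag{5}$$
By induction, $\mu_w$, $\mu_w^+$ and $\rho_w$ read only the depth of $w$ and the depths of the non-root checkpoints above it. By Lemma 4, these are at most $k+1$ depths.

### 4.4 Absorbing the false matches

For an ordinary node $w$, let $E(w)$ be the set of dead descendants of $u(w)$ of depth less than $|w|$.

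**Lemma 5** *For every ordinary $w$, we have $\sum_{e\in E(w)}\rho_w\mu_e\succeq\rho_w$.*

*Proof* Let $u=u(w)$. Apply (5) and $\mu_v^+=\mu_v-\rho_v$ repeatedly, from $u$ down to depth $|w|$. This gives
$$\mu_u=\sum_{e\in E(w)}\mu_e+\sum_{|v|=|w|}\mu_v^+-\sum_{|v|<|w|}\rho_v,$$
where $v$ ranges over the proper descendants of $u$ in $T$.

Multiply this identity by $\rho_w$. The left side becomes $\rho_w$. The middle sum vanishes: $\rho_w\mu_w^+=0$ by definition, and $\rho_w\mu_v^+=0$ for $v\ne w$ by (4). Thus
$$\sum_{e\in E(w)}\rho_w\mu_e-\rho_w=\sum_{|v|<|w|}\rho_w\rho_v .$$
Every checkpoint above $w$ is also above each such $v$. So each product on the right reads at most $k+2$ depths, and (R1) applies. □

*Proof of Proposition 1* Let $v$ be alive with $|v|<L$. By (5),
$$\mu_vG_v=\mu_{v0}^+G_v^0+\mu_{v1}^+G_v^1 .$$
For an alive child $w=vb$, Lemma 3 and (R2) give
$$\mu_w^+G_v^b\succeq\mu_w^+G_w=\mu_wG_w-\rho_wG_w\succeq\mu_wG_w-5\nu(w)\rho_w .$$
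For a dead child $e=vb$, they give $\mu_e^+G_v^b\succeq2\nu(e)\mu_e$.

At the root, $F\succeq G_{\rm root}$ by definition. At an alive node $v$ of depth $L$, the function $G_v$ is nonnegative and depends on one bit, so $\mu_vG_v\succeq0$. Summing over the tree and then using Lemma 5, we obtain
$$
\begin{aligned}
F&\succeq\sum_{e\text{ dead}}2\nu(e)\mu_e-\sum_{w\text{ ordinary}}5\nu(w)\rho_w\\
&\succeq\sum_{e\text{ dead}}\mu_e\Big(2\nu(e)-\sum_{w:\,e\in E(w)}5\nu(w)\rho_w\Big).
\end{aligned}\tag{6}
$$

Fix a dead node $e$ and a depth $j>|e|$. If $|w|=j$ and $e\in E(w)$, then Lemma 4 gives $5\nu(w)\le6\cdot4^{|e|-j}\nu(e)$. By (4), the corresponding functions $\rho_w$ have disjoint supports. Therefore
$$\mu_e\Big(6\cdot4^{|e|-j}\nu(e)-\sum_{|w|=j,\ e\in E(w)}5\nu(w)\rho_w\Big)\tag{7}$$
is nonnegative.

All checkpoints above these nodes $w$ are ancestors of $e$. So (7) reads only the depths $j$ and $|e|$ and those of the non-root checkpoints above $e$. By (R1), it is $\succeq0$. Since $\sum_{j>|e|}6\cdot4^{|e|-j}\le2$, every term in the last line of (6) is $\succeq0$. Hence $F\succeq0$. □

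## 5 From polynomials to corridors

### 5.1 Polynomial curves

*Proof of Theorem 3* A polynomial of degree at most $r$ is $(r-2,1)$-regular, because its second derivative factors completely. With these parameters, the bound (1) is $(rL)^{O(\log r)}$. Apply Proposition 2. □

To combine several curves, we use *blocks*, which are index sets of the form $\{m2^i,\dots,(m+1)2^i-1\}$.

**Lemma 6** *Suppose that $\{0,\dots,n-1\}$ is partitioned into $M$ blocks, and that the segments of each block have an ideal formulation of size at most $s$. Then all $n$ segments have an ideal formulation of size $O(M(s+d+\log n))$.*

*Proof* The binary expansions in a block consist of a fixed prefix followed by $i$ free bits. The embedding polytope is thus the convex hull of the embedding polytopes of the blocks, each with its prefix inserted. Balas' formulation of the convex hull of a union [1] has size linear in the total size of the parts. □

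**Corollary 1** *For $n,r\ge2$, the cyclic polytope $\operatorname{conv}\{(m,m^2,\dots,m^r):m=0,\dots,n\}$ has an extended formulation of size $(r\log_2 n)^{O(\log r)}$.*

*Proof* Split its $n$ consecutive chords into $O(\log n)$ blocks. Apply Theorem 3 and Lemma 6, and project out the binary variables. □

### 5.2 One analytic function

*Proof of Theorem 1* We choose a grid, split it into blocks, and replace $f$ by a polynomial on each block.

*The grid.* This step is the classical asymptotic count of segments (see, for example, [9]). Partition $\mathbb D$ into short intervals $J$, and put
$$M_J^+=\max\{0,\max_Jf''\}-\min\{0,\min_Jf''\},\qquad M_J^-=\min_J|f''|,$$
$$w_J^-=\min_Jb-\max_Ja>0,\qquad w_J^+=\max_Jb-\min_Ja .$$
As the mesh tends to zero, both sums
$$S^+=\sum_J|J|\sqrt{\frac{M_J^+}{8w_J^-}},\qquad S^-=\sum_J|J|\sqrt{\frac{M_J^-}{8w_J^+}}$$
tend to $\int_{\mathbb D}\sqrt{|f''|/(8(b-a))}>0$. Fix a partition with $S^+<(1+\varepsilon)S^-$.

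Suppose that a segment lies in $\mathcal C_\delta$ over a subinterval of $J$ of length $\ell$. Comparing its errors at the two ends and at the midpoint gives $M_J^-\ell^2/8\le\delta w_J^+$. Cutting an optimal solution at the ends of the intervals $J$ therefore shows that
$$n^*(\delta)\ge S^-\delta^{-1/2}-O(1).$$

Divide each $J$ into
$$\Big\lceil|J|\sqrt{M_J^+\big/\big(8(\delta w_J^--2\delta^2)\big)}\,\Big\rceil$$
equal parts, and number all parts from left to right. Their number is $n=(S^++o(1))\delta^{-1/2}$, which is at most $(1+\varepsilon)n^*(\delta)$ for small $\delta$.

On $J$, the error of the linear interpolant of $f$ lies in an interval of length at most $\delta w_J^--2\delta^2$. So we may perturb the end values of every segment by up to $\delta^2$. After one vertical shift on each $J$, the result still fits $\mathcal C_\delta$. In particular, $n^*\le n$, so $L=\lceil\log_2n\rceil$ and $\log n^*$ are both $\Theta(\log(1/\delta))$.

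*The blocks.* The function $f''$ has finitely many zeros in $\mathbb D$. Let $\pi(x)$ be the minimum of $1$ and the distances from $x$ to these zeros. On a small complex neighborhood of $\mathbb D$, the function $f''$ is the product of the corresponding linear factors and a zero-free analytic function. Hence there is a constant $c>0$ with the following property. If $x_0\in\mathbb D$ and $0<\ell\le c\pi(x_0)$, then $\varphi(t)=f(x_0+\ell t)$ is analytic and uniformly bounded for $|t|\le2$, and there
$$|\varphi''(t)-\varphi''(0)|\le|\varphi''(0)|/4.\tag{8}$$

Call a block contained in $\{0,\dots,n-1\}$ *admissible* if it has one element, or if it spans an interval $[x_0,x_0+\ell]$ inside a single $J$ with $\ell\le c\pi(x_0)$. The maximal admissible blocks partition the indices.

Each maximal admissible block is half of a block that is not admissible. For each block size, only $O(1)$ blocks straddle an end of some $J$. Inside one $J$, blocks of a given size span a common length $\ell$, and only $O(1)$ of them satisfy $\pi(x_0)<\ell/c$. So there are $O(L)$ maximal admissible blocks.

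*The polynomials.* On a block with one element, we keep the chord of $f$. On any other maximal admissible block, we replace $\varphi$ by its Taylor polynomial $g$ at $0$, of degree $r=O(L)$ large enough that $|g-\varphi|\le\delta^2$ on $[0,1]$. By (8) and Cauchy's estimate, on the unit disk we have
$$|g''(t)-\varphi''(0)|\le\tfrac14|\varphi''(0)|\sum_{q\ge1}2^{-q}=\tfrac14|\varphi''(0)|.$$
The curve $(x_0+\ell t,\ g(t)+\text{shift})$ is therefore $(0,2)$-regular.

For these parameters, $k=0$ and $X=O(L^4)$. By Proposition 2, each block has an ideal formulation of size $O(L^{14})$. Lemma 6 gives total size $O(L^{15})$.

*The binary variables.* Since $n\le2n^*$, we have $L\le\lceil\log_2n^*\rceil+1$. Conversely, a program as in the statement with $m$ binary variables projects onto a union of at most $2^m$ convex polygons in $\mathcal C_\delta$, possibly degenerate. Their $x$-ranges cover $\mathbb D$, and each polygon contains a segment over its whole $x$-range. Thus $n^*\le2^m$. □

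### 5.3 Several functions with shared breakpoints

Linear combinations of the functions can now have inflection points anywhere in the domain, so we need Proposition 1 with $D>0$.

*Proof of Theorem 2* Split $\mathbb D$ into equal intervals $[x_0,x_0+\ell]$, whose number is a fixed power of two, so that every $\varphi_i(t)=f_i(x_0+\ell t)$ is analytic on a neighborhood of $|t|\le4$. Refine this partition to a uniform grid with $2^L=O(\delta^{-1/2})$ parts, on which linear interpolation has error at most $\delta/2$. On each of the original intervals, replace the $\varphi_i$ by their Taylor polynomials of a common degree $r=O(\log(1/\delta))$, with error at most $\delta/2$ on $[0,1]$.

By Proposition 2 and Lemma 6, it remains to prove that the resulting curves are $(D,K)$-regular for all sufficiently large $r$, with $D$ and $K$ independent of $r$.

Let $V$ be the span of the $\varphi_i''$, with the uniform norm on $|t|\le3$. There is nothing to prove if $V=\{0\}$. Otherwise, let $\Psi$ consist of the unit sphere of $V$ and all its Taylor truncations of degree at least $r_0$. The truncations converge uniformly on this sphere. So $\Psi$ is compact, and it does not contain $0$ if $r_0$ is large. For $r\ge r_0+2$, the second derivative of any linear combination of the coordinates of our curve is a multiple of a member of $\Psi$.

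Given $\psi_0\in\Psi$, choose $2<R_1<R_2<3$ so that $\psi_0$ has no zero on the annulus $R_1\le|t|\le R_2$. Every $\psi$ sufficiently close to $\psi_0$ is bounded away from zero on this annulus. By Rouché's theorem, it has the same number of zeros in $|t|<R_1$ as $\psi_0$.

Divide $\psi$ by the linear factors of these zeros. The quotient $U$ has no zero in $|t|\le R_2$. On the circle $|t|=R_2$, its modulus lies between two positive constants that depend only on $\psi_0$. By the maximum principle for $U$ and $1/U$, the same bounds hold inside the circle. Finitely many such neighborhoods cover $\Psi$, which gives uniform values of $D$ and $K$. □

## 6 An obstruction in two variables

Let $g$ be a fixed univariate polynomial and $n=2^L$. Apply Theorem 3 to the curve $(t,g(t))$, and take the face spanned by the left ends of the chords. This shows that
$$\operatorname{conv}\{(\operatorname{bin}(m),g(m/n)):0\le m<n\}$$
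has an extended formulation of size polynomial in $L$. The corresponding bivariate statement is false.

**Proposition 3** *Let $g(x,y)=(y-x^2)^2$, let $L$ be a multiple of $4$, and let $n=2^L$. Every extended formulation of*
$$\operatorname{conv}\{(\operatorname{bin}(m),\operatorname{bin}(m'),g(m/n,m'/n)):0\le m,m'<n\}$$
*has size $2^{\Omega(\sqrt L)}$.*

*Proof* Choose integers $a_1,\dots,a_q\in[0,L/4)$, with $q=\Omega(\sqrt L)$, whose sums $a_i+a_j$, $i\le j$, are distinct [6]. Consider the face on which $g=0$ and the digits of $m$ are restricted so that $m=2^{L/2}\sum_ib_i4^{a_i}$ with $b\in\{0,1\}^q$. At its vertices,
$$m'=\sum_ib_i2^{4a_i}+\sum_{i<j}b_ib_j2^{2(a_i+a_j)+1}.$$
Every $b$ occurs, and the exponents are distinct. So the products $b_ib_j$ are digits of $m'$, and the face projects onto the correlation polytope $\operatorname{conv}\{bb^{\mathsf T}:b\in\{0,1\}^q\}$. Every extended formulation of that polytope has at least $1.5^q$ inequalities [12]. □

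## 7 Conclusion and future work

For a fixed univariate analytic function and small tolerances, the minimum number of segments determines the number of binary variables to within one. The total size of an ideal formulation can nevertheless be polylogarithmic in that number of segments.

Our exponents are far too large for the formulation to compete at the tolerances used in practice. Finding the best exponent is open even for $x^2$. We also do not know whether the bound in Theorem 3 can be made polynomial in both $r$ and $L$, or whether polylogarithmic size is possible when every vertex of the lifted polyhedron must be integral. Finally, Proposition 3 concerns exact values and one encoding, so it leaves room for other constructions in bivariate corridors.
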